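# Convergence and Attraction of a Randomly Perturbed Derivative-Free Linesearch on Lipschitz Subanalytic Exact Penalty Functions

Claude

*Autonomous unpublished manuscript*

**Abstract** Derivative-free algorithms for constrained global optimization often refine their trial points by a local search on a non-differentiable exact penalty function. Di Pillo, Lucidi and Rinaldi showed that a global minimum point attracts such a search if it is an isolated stationary point and satisfies a second-order condition. We remove both requirements for the standard linesearch with extrapolation, provided that its directions are perturbed by Gaussian noise. The noise level is fixed but arbitrarily small, and the unperturbed directions may be chosen in the unit ball by any rule. The function is assumed to be locally Lipschitz, to have compact level sets, and to be definable in a polynomially bounded o-minimal structure. This covers the penalty function of every problem with analytic data. We prove that, almost surely, the sequence of iterates has finite length and converges to a single Clarke stationary point. From a neighborhood of any global minimum point it converges to a global minimum point, and its expected length is bounded by a power of the initial optimality gap. In dimension $n\ge2$, the expected number of iterations needed to reach accuracy $\rho$ from this neighborhood is $o(\rho^{-n})$, and the exponent $n$ is the best possible for the class. Without the perturbation, convergence can fail even for dense directions and a convex penalty function.

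**Keywords** Global optimization · Exact penalty functions · Derivative-free minimization · Convergence of iterates · Łojasiewicz inequality

## 1 Introduction

When the functions of a constrained problem are the output of a simulation, it is natural to build an exact penalty function and to minimize it using function values only. Di Pillo, Lucidi and Rinaldi [1], building on [2], showed that the penalty parameter can be adjusted without derivatives and only finitely many times. They refine the points of the global phase by the derivative-free linesearch method DFN [4].

This refinement is justified by an attraction theorem [1, Theorem 4.1], which extends a result of [3]. A method with sufficient decrease, all of whose accumulation points are stationary, converges to a global minimum point $x^\star$ once it comes close to it. The theorem requires that $x^\star$ be an isolated Clarke stationary point and satisfy a second-order condition. These hypotheses cannot be checked for a black box. They fail when the model has a redundant variable, a continuous symmetry or a face of solutions, and they fail at flat minima. It is then not even clear that the local search converges.

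For gradient methods, such hypotheses are removed by the Łojasiewicz inequality [5–8]. That theory needs the length or the decrease of each step to be controlled by a subgradient. A derivative-free linesearch on a nonsmooth function gives no such control, since it can accept long steps that are almost level. Recent results on the iterates of the subgradient method [9, 10] use both subgradient directions and prescribed stepsizes.

For derivative-free methods on Lipschitz functions, the results known to us concern accumulation points or approximate stationarity. Clarke stationarity along suitable subsequences is proved in [4, 11]. Randomized Itoh–Abe methods approach a connected set of Clarke stationary points [12]. A random exploration step makes all accumulation points directionally stationary [13]. Stationarity of limit points and complexity bounds for Goldstein stationarity are obtained in [14] for a random search with extrapolation. None of these results prevents the iterates from drifting forever along a set of solutions.

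We show that a small random perturbation stops this drift. In the spirit of smoothed analysis [15], we let an arbitrary rule propose directions in the unit ball, and we add Gaussian noise of any fixed size. The function is locally Lipschitz, has compact level sets, and is definable in a polynomially bounded o-minimal structure. Under these assumptions we obtain the following results.

- From every starting point, the iterates almost surely have finite length and converge to one Clarke stationary point (Theorem 3.1).
- Every global minimum point $x^\star$ has a neighborhood from which the iterates almost surely converge to a global minimum point. If they start close to $x^\star$, they stay close with high probability (Theorem 4.1). Convergence to $x^\star$ itself cannot be required when $x^\star$ is not isolated.
- For $n\ge 2$, accuracy $\rho$ is reached from this neighborhood in $o(\rho^{-n})$ expected iterations. No smaller exponent is valid for all functions of the class (Proposition 5.2).
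- Density of the directions, which is the usual assumption on DFN, cannot replace the perturbation (Proposition 5.1).

The proof has two ingredients. The first is an approximate Euler identity: near a point with a small gap, the function behaves like a cone with a nearby apex. The second is a deduction from this identity that the almost level steps make up a small part of the expected displacement, even when successful steps are rare.

Section 2 collects the assumptions and the known facts that we use. Section 3 describes the algorithm and proves its convergence. Section 4 contains the attraction theorem and its application to the method of [1]. Section 5 gives the two negative results, and Sect. 6 concludes.

## 2 Preliminaries

The constrained problem is

$$\min f(x)\quad\text{s.t.}\quad g(x)\le0,\quad l\le x\le u,\tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ and $g:\mathbb R^n\to\mathbb R^p$ locally Lipschitz, finite bounds and a nonempty feasible set. Write the bounds as $s(x):=(l-x,\,x-u)\le0$. Fix constants $c_j>0$, and put $\tilde s_j=s_j/(c_j-s_j)$ and $\mathcal D=\{x:s_j(x)\le c_j,\ j=1,\dots,2n\}$. For $1<q<\infty$, the penalty function of [1] is

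$$P_q(x;\varepsilon)=f(x)+\frac1\varepsilon\,\psi(x),\qquad \psi(x)=\big\|\big(\max\{0,g(x)\},\max\{0,\tilde s(x)\}\big)\big\|_q .\tag{2}$$

It is locally Lipschitz in the interior of the box $\mathcal D$ and tends to $+\infty$ at its boundary.

We fix a polynomially bounded o-minimal structure on the real field, and we call its sets and maps *definable*; see [16]. Examples are the semialgebraic sets, the globally subanalytic sets, and the structure generated by the latter together with all real powers. The analysis is carried out for a general function $\phi$.

**Assumption 2.1** The set $\Omega\subset\mathbb R^n$ is nonempty and open. The function $\phi:\Omega\to\mathbb R$ is locally Lipschitz and definable, and all the sets $\{x\in\Omega:\phi(x)\le c\}$ are compact. We put $\phi=+\infty$ outside $\Omega$.

**Remark 2.1** The function $P_q(\cdot\,;\varepsilon)$ satisfies Assumption 2.1 with $\Omega=\operatorname{int}\mathcal D$ whenever $f$ and $g$ are locally Lipschitz and subanalytic. In particular, this holds for analytic data and for finite maxima and minima of analytic functions. The algorithm needs no formula for the data.

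We denote by $\partial\phi$ the Clarke subdifferential, whose graph is definable. A point $x$ is *Clarke stationary* if $0\in\partial\phi(x)$. We use the following facts. For (F1)–(F4) see [16]. Fact (F5) is [18, Theorem 5.8], which rests on the projection formula of [17].

- **(F1)** A definable subset of $\mathbb R$ is a finite union of points and intervals. In a definable family, their number is uniformly bounded.
- **(F2)** A definable family of nonempty sets has a definable selection.
- **(F3)** A definable function $h:\,]0,\delta[\,\to\mathbb R$ is $C^1$ near $0$. Either it vanishes near $0$, or $h(r)/r^\chi$ has a finite nonzero limit as $r\downarrow0$ for some $\chi\in\mathbb R$.
- **(F4)** The function $\phi$ is $C^1$ on an open definable set $\Omega_1$ of full measure in $\Omega$.
- **(F5)** If $y(\cdot)$ is a $C^1$ curve in $\Omega$, then for almost every $r$ we have $\frac{d}{dr}\phi(y(r))=\langle w,\dot y(r)\rangle$ for all $w\in\partial\phi(y(r))$.

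By (F3), every bounded definable function $h$ satisfies

$$\lim_{r\downarrow0}r\,\dot h(r)=0.\tag{3}$$

Indeed, the limit exists in $[-\infty,+\infty]$, and a nonzero limit would make $h$ unbounded.

Throughout, $\|\cdot\|$ is the Euclidean norm and $B(x,\delta)$ is a closed ball.

## 3 Perturbed Derivative-Free Local Search Algorithm

Fix $\gamma>0$, $\theta\in\,]0,1[$, $\omega>1$ and a noise level $\tau>0$. Given a point $x$, a tentative stepsize $\alpha>0$ and a direction $d$, the linesearch tries $t_j=\omega^j\alpha$ for $j=0,1,\dots$, until the test

$$\phi(x+t_jd)\le\phi(x)-\gamma t_j^2\tag{4}$$

fails. Let $b(x,\alpha,d)$ be the last value that passed, or $0$ if $t_0$ fails. The procedure is finite because $\phi$ is bounded below.

> **Algorithm PDFN.** Data: $x^0\in\Omega$ and $M\ge1$ stored positive stepsizes. For $k=0,1,\dots$:
>
> 1. Choose one of the stored stepsizes, denoted by $\alpha^k$, and a vector $m^k$ with $\|m^k\|\le1$.
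> 2. Draw $\xi^k\sim N(0,I)$ and set $d^k=m^k+\tau\xi^k$.
> 3. If $b(x^k,\alpha^k,d^k)>0$, let $\beta^k$ be this value and set $x^{k+1}=x^k+\beta^kd^k$. Otherwise set $\beta^k=b(x^k,\alpha^k,-d^k)$ and $x^{k+1}=x^k-\beta^kd^k$.
> 4. Replace the chosen stepsize by $\beta^k$ if $\beta^k>0$, and by $\theta\alpha^k$ otherwise.

Steps 3 and 4 are the linesearch and the stepsize rule of DFN [4], without projection on the bounds. The direction $d^k$ is not renormalized.

The choices in Step 1 are arbitrary. We only require that they be measurable with respect to the history $\mathcal F^k$ before $\xi^k$ is drawn, and that $\xi^k$ be independent of $\mathcal F^k$. Thus $m^k$ may be a coordinate vector with its own stepsize, a term of a dense sequence, a direction computed from a model, or zero.

Let $\Lambda^k$ be the sum of the stored stepsizes at iteration $k$. Step 4 gives $\Lambda^{k+1}\le\Lambda^k-(1-\theta)\alpha^k+\beta^k$. Since $\alpha^K\le\Lambda^K$, summation yields

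$$(1-\theta)\sum_{k=k_0}^{K}\alpha^k\le\Lambda^{k_0}+\sum_{k=k_0}^{K-1}\beta^k .\tag{5}$$

Until Theorem 3.1, Assumption 2.1 is in force and a level $c\in\mathbb R$ is fixed. Put $\mathcal K=\{\phi\le c+1\}$. Choose $\delta_0>0$ with $\mathcal K':=\mathcal K+B(0,\delta_0)\subset\Omega$, and let $L\ge1$ bound the norms of the subgradients on $\mathcal K'$. The letter $C$ denotes positive constants that depend only on $\phi,c,\gamma,\theta,\omega,\tau$. The letter $\mu$ denotes any law $N(m,\tau^2I)$ with $\|m\|\le1$.

If $\phi-c$ were positively homogeneous around a point $z$, then Euler's identity $\langle w,y-z\rangle=\phi(y)-c$ would hold for $w\in\partial\phi(y)$. We first prove an approximate identity of this kind on balls that are much larger than the gap $\phi(x)-c$.

**Proposition 3.1** *There exist $\kappa\in\,]0,\frac12]$ and $r_0\in\,]0,1[$ with the following property. If $r:=\phi(x)-c\in\,]0,r_0]$, then $B(x,r^{1-\kappa})\subset\mathcal K'$, and there is a point $z$ with $\|z-x\|\le r^\kappa$ such that*

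$$\big|\langle w,y-z\rangle-(\phi(y)-c)\big|\le \frac r4\tag{6}$$

*for all $y\in B(x,r^{1-\kappa})$ and all $w\in\partial\phi(y)$.*

*Proof* We may take $c=0$. Let $\eta\in\,]0,1]$. Call a point $x\in\mathcal K$ with $r=\phi(x)>0$ *$\eta$-regular* if some $z\in B(x,\eta)$ satisfies (6) for all $y\in\mathcal K'\cap B(x,r/\eta)$ and all $w\in\partial\phi(y)$. This property is definable in $(x,\eta)$, and it is preserved when $\eta$ increases.

We claim that, for fixed $\eta$, all points with sufficiently small $r>0$ are $\eta$-regular. Suppose not. By (F1) and (F2), there is a definable curve $x(r)$, defined for small $r>0$, such that $\phi(x(r))=r$ and $x(r)$ is not $\eta$-regular. Set

$$z(r)=x(r)-r\,\dot x(r).$$

By (3), $z(r)\in B(x(r),\eta)$ for small $r$. Hence there are definable curves $y(r)\in\mathcal K'\cap B(x(r),r/\eta)$ and $w(r)\in\partial\phi(y(r))$ that violate (6) with $z=z(r)$.

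The functions $(y(r)-x(r))/r$ and $\phi(y(r))/r$ are bounded near $0$, the second by Lipschitz continuity. Applying (3) to them gives

$$r\,\dot y=r\,\dot x+y-x+o(r)=y-z+o(r),\qquad r\,\frac{d}{dr}\phi(y)=\phi(y)+o(r).$$

Since $\|w\|\le L$, fact (F5) gives $\langle w,y-z\rangle-\phi(y)=o(r)$ as $r\downarrow0$ outside a null set. This contradicts the violation of (6) and proves the claim.

For small $r$, let $E(r)$ be the infimum of those $\eta$ for which all points of value $r$ are $\eta$-regular. The function $E$ is definable, and it tends to $0$ by the claim. By (F3), there is $\kappa\in\,]0,\frac12]$ such that $E(r)<r^\kappa$ for all small $r$. Every point of value $r$ is then $r^\kappa$-regular. It remains to choose $r_0$ so small that also $r_0^{1-\kappa}\le\delta_0$. □

**Remark 3.1** For $y=x$, inequality (6) gives the nonsmooth Łojasiewicz inequality $\|w\|\ge\frac34r^{1-\kappa}$ of [17]. Differentiation along a worst-case definable curve is the method of [6]. It is also used in [19] to prove semismoothness, which is an Euler identity with a fixed apex and error $o(\|y-z\|)$. Here the apex moves with $x$, and the error is a fraction of the gap. Part (i) of the next lemma is a lower bound on Goldstein subgradients [20]. Bounds of that type, under growth and regularity assumptions, appear in [21–23].

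**Lemma 3.1** *Let $x,r,z$ be as in Proposition 3.1, with $r_0$ small enough. Then $z\ne x$. Put*

$$v=\frac{z-x}{\|z-x\|},\qquad\lambda=\frac r{2\|z-x\|},\qquad V=\Big\{tv+e:\ 1\le t\le2,\ e\perp v,\ \|e\|\le\frac\lambda{2L}\Big\}.$$

*Then $\frac12r^{1-\kappa}\le\lambda\le L$, $V\subset B(0,3)$ and $\mu(V)\ge r^{(1-\kappa)(n-1)}/C$. Moreover:*

*(i) $\langle w,d\rangle\le-\lambda/2$ for all $d\in V$, $y\in B(x,r/(8L))$ and $w\in\partial\phi(y)$.*

*(ii) If $\alpha\le a\le r/(24L)$, then $b(x,\alpha,d)>a/\omega$ for all $d\in V$.*

*(iii) There are $e_1,\dots,e_n\in V$ with the following property. If $r\le T\le r^{1-\kappa}$, $y\in B(x,T)$, $\phi(y)-c\ge\frac34r$ and $w\in\partial\phi(y)$, then*

$$\max_i|\langle w,e_i\rangle|\ge\frac{\lambda r}{9\sqrt n\,LT}.$$

*Proof* Taking $y=x$ in (6) gives $L\|z-x\|\ge\frac34r$. Together with $\|z-x\|\le r^\kappa$, this proves the bounds on $\lambda$ and the inclusion. The bound on $\mu(V)$ follows because the density of $\mu$ is at least $1/C$ on $B(0,3)$.

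(i) We have $\phi(y)-c\ge\frac78r$ and $|\langle w,y-x\rangle|\le\frac18r$. So (6) gives $\langle w,x-z\rangle\ge r/2$, that is, $\langle w,v\rangle\le-\lambda$. The component $e$ contributes at most $\lambda/2$.

(ii) Let $0<t\le a$. By (i) and Lebourg's mean value theorem, $\phi(x+td)\le\phi(x)-\lambda t/2$. For small $r_0$ we have $\gamma a\le\lambda/2$. Hence all $t_j\le a$ pass (4).

(iii) Complete $v$ to an orthonormal basis $v,v_2,\dots,v_n$. Put $e_1=v$ and $e_i=v+\frac{\lambda}{2L}v_i$ for $i\ge2$. Let $H=\max_i|\langle w,e_i\rangle|$. Every coordinate of $w$ in this basis is at most $4LH/\lambda$ in modulus. By (6),

$$\frac r2\le\langle w,y-x\rangle+\langle w,x-z\rangle\le\frac{4\sqrt n\,LTH}{\lambda}+\frac{rH}{2\lambda}.$$

Since $r\le T$, the assertion follows. □

The next lemma compares the probability of a thin set with that of a set containing it. The estimate is relative, so it remains useful when both sets are unlikely.

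**Lemma 3.2** *Let $R\ge1$, $Q=B(0,R)$ and $0<\|e\|\le3$. Let $S\subset A\subset Q$ be Borel sets. Suppose that $d+te\in A\cup Q^c$ for all $d\in A$ and $t\ge0$. Suppose also that $\{t:d+te\in S\}$ has Lebesgue measure at most $\eta$ for every $d$. Then*

$$\mu(S)\le CR\,\eta\,\big(\mu(A)+\mu(Q^c)\big).$$

*Proof* Condition on a line parallel to $e$. On it, the coordinate $t=\langle d-m,e\rangle/(\tau\|e\|)$ has the standard normal density $h$. The section of $S$ has length at most $3\eta/\tau$ in this coordinate, and $|t|\le(R+1)/\tau$ on it.

The classical bound for Mills' ratio gives $h(t)\le(1+|t|)\int_t^\infty h$. At a point of $S$, this integral is at most the conditional probability of $A\cup Q^c$. Integrate over the section and then over the lines. □

We can now prove the main estimate. It takes the place of the step-by-step inequality of the Łojasiewicz theory.

**Proposition 3.2** *Let $\nu=\kappa/8$, and let $r_0$ be small enough. Consider one iteration of PDFN from a point $x$ with $r=\phi(x)-c\in\,]0,r_0]$, with any $\alpha>0$ and any $\|m\|\le1$. Let $x^+$ and $\beta$ be its outputs, and put $\Delta=\min\{\phi(x)-\phi(x^+),\,r\}$. Then*

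$$\mathbb E\Big[\big(\beta+\|x^+-x\|\big)\mathbf 1_{\{\phi(x^+)\ge c\}}\Big]\le r^{\nu-1}\,\mathbb E[\Delta]+r^\nu\alpha .\tag{7}$$

*Proof* All estimates are for small $r$, uniformly in $x$, $\alpha$ and $m$. Put

$$\sigma=r^{1-2\nu},\qquad R=|\log r|^{2/3}\ge3,\qquad a=\frac r{8LR},\qquad Q=B(0,R),$$

and write $b(d)=b(x,\alpha,d)$. The directions that give almost level steps form the set

$$Z=\{d\in Q:\ b(d)>0,\ \ \phi(x)-\phi(x+b(d)d)<\sigma\,b(d)\}.$$

We shall compare the two quantities

$$U=\int_Zb\,d\mu,\qquad W=\alpha+\int_Q\min\{b,a\}\,d\mu .$$

Let $A_j$ be the set of $d\in Q$ for which $t_0,\dots,t_j$ all pass (4), and let $A_{-1}=Q$. For $j\ge0$, let

$$S_j=\{d\in A_j:\ \phi(x)-\phi(x+t_jd)<\sigma t_j\}.$$

Then $U\le\sum_jt_j\,\mu(S_j)$. By (4), $S_j$ is empty unless $t_j<\sigma/\gamma$.

*Step 1: the Gaussian tail.* If $\alpha>a$, then $W>a$. If $\alpha\le a$, Lemma 3.1(ii) gives $W\ge a\mu(V)/\omega$. In both cases $W\ge r^{n+1}$. Since $R^2=|\log r|^{4/3}$, the probability $\mu(Q^c)$ tends to zero faster than any power of $r$. Therefore

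$$\mu(Q^c)\le rW.\tag{8}$$

*Step 2: the scales $t_j\le a$.* Here $x+t_jQ\subset B(x,r/(8L))$. By Lemma 3.1(i), the function $d\mapsto\phi(x+t_jd)$ decreases in $Q$ along each $e_i$, at a rate of at least $t_j\lambda/2$. The same applies to all smaller indices. Hence

$$d+te_i\in A_j\cup Q^c\qquad\text{for all } d\in A_j,\ t\ge0,\ i=1,\dots,n.\tag{9}$$

On $S_j$, this function takes values in an interval of length $\sigma t_j$. So Lemma 3.2 applies to $S_j\subset A_j$ with $e=e_1$ and $\eta=2\sigma/\lambda$. Moreover,

$$\sum_{t_j\le a}t_j\mathbf 1_{A_j}\le\frac\omega{\omega-1}\min\{b,a\}.$$

Using (8) and $\sigma/\lambda\le2r^{6\nu}$, we obtain

$$\sum_{t_j\le a}t_j\,\mu(S_j)\le CR\,r^{6\nu}W.\tag{10}$$

*Step 3: the scales $a<t_j<\sigma/\gamma$.* Let $j^*$ be the last index with $t_{j^*}\le a$, or $j^*=-1$ if $\alpha>a$. Then $S_j\subset A_{j^*}$, and $A_{j^*}$ has property (9). Also

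$$\mu(A_{j^*})\le\omega W/a.\tag{11}$$

Indeed, if $j^*\ge0$, then $b>a/\omega$ on $A_{j^*}$. If $j^*=-1$, then $W>a$.

Put $T=R\sigma/\gamma$, which lies in $[r,r^{1-\kappa}]$, and put $H=\lambda r/(9\sqrt nLT)$. For $d\in S_j$, the point $y=x+t_jd$ lies in $B(x,T)$ and satisfies $\phi(y)-c\ge r-\sigma^2/\gamma\ge\frac34r$. By Lemma 3.1(iii) and (F4), $S_j$ is covered, up to a null set, by the $n$ sets

$$S_{ji}=\{d\in S_j:\ x+t_jd\in\Omega_1,\ \ |\langle\nabla\phi(x+t_jd),e_i\rangle|\ge H\}.$$

Consider a line $t\mapsto d+te_i$. By (F1), the part of the line where the last two conditions hold has at most $N$ components, with $N$ depending only on $\phi$. On each component that is an interval, $t\mapsto\phi(x+t_j(d+te_i))$ is $C^1$ with derivative at least $t_jH$ in modulus, and so it is monotone. Its values on $S_j$ lie in an interval of length $\sigma t_j$. Hence $\{t:d+te_i\in S_{ji}\}$ has measure at most $N\sigma/H$.

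Apply Lemma 3.2 to $S_{ji}\subset A_{j^*}$, and use (8) and (11). This gives $\mu(S_j)\le CR\sigma W/(Ha)$. The values $t_j<\sigma/\gamma$ have sum at most $C\sigma$. Therefore

$$\sum_{t_j>a}t_j\,\mu(S_j)\le\frac{CR\sigma^2}{Ha}\,W\le\frac{CR^3\sigma^3}{\lambda r^2}\,W\le CR^3r^{2\nu}W .$$

Together with (10), this proves

$$U\le CR^3r^{2\nu}W.\tag{12}$$

*Step 4: conclusion.* If $d\in Q\setminus Z$ and $b(d)>0$, the algorithm moves to $x+b(d)d$, and

$$\Delta\ge\min\{\sigma b(d),r\}\ge\sigma\min\{b(d),a\}.$$

Thus $W\le\alpha+\mathbb E[\Delta]/\sigma+U$. By (12) we have $U\le W/2$, and so

$$W\le2\big(\alpha+\mathbb E[\Delta]/\sigma\big).\tag{13}$$

Now suppose that $\phi(x^+)\ge c$. If $d\in Q$, then $\|x^+-x\|\le R\beta$, and either $\beta\le\Delta/\sigma$ or the accepted direction $\pm d$ lies in $Z$. On $Q$, the density of $-d$ is at most $e^{2R/\tau^2}$ times that of $d$. If $d\notin Q$, then $\beta\le\sqrt{r/\gamma}$ and $\|x^+-x\|\le\operatorname{diam}\mathcal K$. Hence the left side of (7) is at most

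$$(1+R)\Big(\frac{\mathbb E[\Delta]}\sigma+\big(1+e^{2R/\tau^2}\big)U\Big)+C\mu(Q^c).$$

By (8), (12) and (13), this is at most

$$CR^4e^{2R/\tau^2}\big(r^{2\nu-1}\,\mathbb E[\Delta]+r^{2\nu}\alpha\big).$$

Since $R=o(|\log r|)$, the factor in front is at most $r^{-\nu}$ for small $r$. □

**Remark 3.2** Step 3 is the reason for the large radius in Proposition 3.1. For steps of length comparable to $r$ or longer, test (4) alone guarantees only a decrease of order $r$ per unit length. This would lead to the divergent bound $\int_0 dr/r$ for the total length.

We now sum (7) along a run. Reduce $r_0$ so that $r_0^\nu\le(1-\theta)/2$. Write $r_k=\phi(x^k)-c$ for the gaps, and from now on denote the threshold by $\bar r$ instead of $r_0$. The second estimate below uses the probability of a cone of descent directions, as in [14].

**Lemma 3.3** *Fix $k_0\ge0$ and $\rho\in\,]0,1]$, and put*

$$X=\sum_{k\ge k_0}\big(\beta^k+\|x^{k+1}-x^k\|\big)\mathbf 1_{\{r_{k+1}\ge0\}},\qquad N(\rho)=\#\{k\ge k_0:\ r_k>\rho\}.$$

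*On the event $0\le r_{k_0}\le\bar r$, we have*

$$\mathbb E[X\mid\mathcal F^{k_0}]\le C(1+\Lambda^{k_0})\,r_{k_0}^{\nu},\qquad \mathbb E[N(\rho)\mid\mathcal F^{k_0}]\le C(1+\Lambda^{k_0})\,\rho^{-n+\kappa(n-1)}.$$

*Proof* All expectations are conditional on $\mathcal F^{k_0}$. Let $X_K$ be the partial sum of $X$ up to index $K$, which is a bounded random variable. The gaps are nonincreasing. Applying (5) up to the last $k\le K$ with $r_k\ge0$ gives

$$(1-\theta)\sum_{k=k_0}^K\alpha^k\mathbf 1_{\{r_k\ge0\}}\le\Lambda^{k_0}+X_K.\tag{14}$$

The terms of $X$ with $r_k\le0$ vanish, because every successful step strictly decreases $\phi$. To the other terms we apply (7). By concavity, $\nu r^{\nu-1}\Delta\le r^\nu-(r-\Delta)^\nu$, and these differences telescope. Hence

$$\mathbb E[X_K]\le\frac{r_{k_0}^\nu}\nu+\frac{r_{k_0}^\nu}{1-\theta}\big(\Lambda^{k_0}+\mathbb E[X_K]\big).$$

The coefficient of $\mathbb E[X_K]$ on the right is at most $\frac12$. Letting $K\to\infty$ proves the first estimate.

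Put $a=\rho/(24L)$. By (14), at most $(\Lambda^{k_0}+X)/((1-\theta)a)$ of the iterations counted by $N(\rho)$ have $\alpha^k>a$. At each of the others, Lemma 3.1(ii) gives $\beta^k>a/\omega$ with conditional probability at least $\rho^{(1-\kappa)(n-1)}/C$. On the other hand, at most $1+\omega X/a$ indices $k\ge k_0$ satisfy both $r_k>\rho$ and $\beta^k>a/\omega$. Taking expectations gives

$$\mathbb E[N(\rho)]\le C(1+\Lambda^{k_0})\,\rho^{-1-(1-\kappa)(n-1)},$$

which is the second estimate. □

**Theorem 3.1** *Let Assumption 2.1 hold, and let $\{x^k\}$ be produced by Algorithm PDFN, with any $\tau>0$, any starting point and any choices in Step 1. Then, almost surely,*

$$\sum_{k=0}^\infty\|x^{k+1}-x^k\|<\infty,$$

*and $\{x^k\}$ converges to a Clarke stationary point $\bar x$. If $n\ge2$, then also $\phi(x^k)-\phi(\bar x)=o(k^{-1/n})$ almost surely.*

*Proof* Every level $c$ has a threshold $\bar r(c)$. Countably many of the intervals $[c,c+\bar r(c)[$ cover $\mathbb R$. Indeed, the union of their interiors is covered by countably many of them. The levels outside this union have pairwise disjoint intervals, so there are only countably many such levels.

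The values $\phi(x^k)$ decrease to a finite limit. Hence, on every run, there are a level $c$ of this countable family and an index $k_0$ such that $0\le r_k\le\bar r(c)$ for all $k\ge k_0$. By Lemma 3.3, almost surely $X<\infty$ for all such pairs $(c,k_0)$. So $\sum\|x^{k+1}-x^k\|$ and $\sum\beta^k$ are finite, and by (5) so is $\sum\alpha^k$. The limit $\bar x$ lies in a level set, and hence in $\Omega$.

Let $y$ be a nonstationary point. By separation, upper semicontinuity of $\partial\phi$ and the mean value theorem, there are an open neighborhood $O$ of $y$, a ball $V'$ of directions and $\bar t>0$ such that

$$\phi(x+td)\le\phi(x)-\gamma t^2\qquad\text{for all }x\in O,\ d\in V',\ 0<t\le\bar t.$$

Countably many sets $O$ cover the nonstationary points. For each of them, $\mathbb P(d^k\in V'\mid\mathcal F^k)$ is bounded below by a positive constant. So almost surely $d^k\in V'$ infinitely often. If $\bar x\in O$, then eventually $x^k\in O$ and $\alpha^k\le\bar t$, and therefore $\beta^k>\bar t/\omega$ infinitely often. This contradicts $\sum\beta^k<\infty$. Thus $\bar x$ is almost surely stationary.

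Finally, take $(c,k_0)$ as above. Almost surely $N(\rho)$ is finite for every $\rho$, so $\phi(\bar x)=c$. If $n\ge2$, Lemma 3.3 shows that $\sum_i2^{-in}N(2^{-i})$ has finite conditional expectation. Hence $\rho^nN(\rho)\to0$ almost surely. When $r_k>0$ we have $k-k_0\le N(r_k/2)$, and so $k\,r_k^n\to0$. □

## 4 Attraction to Global Solutions

We now obtain the counterpart of [1, Theorem 4.1]. Nothing is assumed on the minimum point, and stationarity of the accumulation points is no longer a hypothesis.

**Theorem 4.1** *Let Assumption 2.1 hold, let $\tau>0$, and put $\phi^\star=\min\phi$. There are positive constants $\bar r$, $\kappa$ and $C$, independent of the choices in Step 1, with the following property. If Algorithm PDFN starts in the open set*

$$\mathcal L=\{x\in\Omega:\ \phi(x)<\phi^\star+\bar r\},$$

*which contains all global minimum points, then:*

*(i) $x^k\in\mathcal L$ for all $k$, and $\{x^k\}$ almost surely converges to a global minimum point.*

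*(ii) The length of the run satisfies*

$$\mathbb E\sum_{k=0}^\infty\|x^{k+1}-x^k\|\le C(1+\Lambda^0)\big(\phi(x^0)-\phi^\star\big)^{\kappa/8}.$$

*(iii) For every global minimum point $x^\star$, every $\delta>0$ and fixed initial stepsizes, the probability that all iterates lie in $B(x^\star,\delta)$ tends to $1$ as $x^0\to x^\star$.*

*(iv) For $\rho\in\,]0,1]$, the expected number of iterations with $\phi(x^k)>\phi^\star+\rho$ is at most $C(1+\Lambda^0)\rho^{-n+\kappa(n-1)}$.*

*Proof* Apply Lemma 3.3 with $c=\phi^\star$ and $k_0=0$. All gaps are nonnegative, so the lemma gives (ii) and (iv). By (ii) the sequence converges almost surely, and by (iv) its values tend to $\phi^\star$. The values are nonincreasing, so the iterates stay in $\mathcal L$. This proves (i). Statement (iii) follows from (ii), Markov's inequality and the continuity of $\phi$. □

**Remark 4.1** The stored stepsizes are bounded above, and at most one of them is contracted in each iteration. Hence $k$ iterations contain $O(k)$ expansions in total. The rates in Theorems 3.1 and 4.1 therefore hold also for the number of function evaluations, with constants depending on the initial stepsizes.

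We return to Problem (1). The DF-EPGO algorithm of [1] produces parameters $\varepsilon^j$ and points $y^j\in\mathcal D$ that minimize $P_q(\cdot\,;\varepsilon^j)$ up to an error $\delta^j\to0$. Suppose that $f$ and $g$ are $C^1$, and that the Mangasarian–Fromovitz constraint qualification holds at every global solution. Then, by [1, Theorems 3.1 and 3.2], $\varepsilon^j$ is eventually equal to some $\bar\varepsilon>0$, and every accumulation point of $\{y^j\}$ is a global solution.

**Theorem 4.2** *Under the assumptions just recalled, suppose also that $f$ and $g$ are subanalytic. From each $y^j$, run Algorithm PDFN on $P_q(\cdot\,;\varepsilon^j/2)$, with fixed parameters and fixed initial stepsizes. Then every run with $j$ sufficiently large converges almost surely to a global solution of Problem (1). The expected length of the $j$th run tends to zero.*

*Proof* Let $f^\star$ be the optimal value of (1). The box $\mathcal D$ is compact, and the accumulation points of $\{y^j\}$ are global solutions. Hence $f(y^j)\to f^\star$ and $\psi(y^j)\to0$. Since $\delta^j\to0$, it follows that $\min P_q(\cdot\,;\bar\varepsilon)=f^\star$. Therefore

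$$\phi(x):=P_q(x;\bar\varepsilon/2)=P_q(x;\bar\varepsilon)+\psi(x)/\bar\varepsilon\ge f^\star+\psi(x)/\bar\varepsilon .$$

So the global minimum points of $\phi$ are exactly the global solutions of (1). Since $\phi(y^j)\to f^\star$, Remark 2.1 and Theorem 4.1 complete the proof. □

The parameter is halved because $\bar\varepsilon$ might be exactly a threshold value, at which the penalty function also has infeasible global minimum points.

## 5 Sharpness of the Results

We first show that the perturbation cannot be replaced by density of the directions. Consider the problem of minimizing $x_2$ subject to $-x_2\le0$ and $x\in[-2,2]^2$, and let $\phi=P_q(\cdot\,;1/2)$. This function is convex. It satisfies $\phi(x)\ge|x_2|$, with equality on $[-2,2]^2$. Its minimum points are exactly the solutions $[-2,2]\times\{0\}$.

**Proposition 5.1** *For this function, let $\tau=0$ and $M=1$, and let $\gamma,\theta,\omega,\alpha^0$ be arbitrary. Suppose that $|x_1^0|\le1$ and that $|x_2^0|$ is positive and sufficiently small. Then there is a sequence of unit directions, dense in the unit circle, for which every point of $[-1,1]\times\{0\}$ is an accumulation point of $\{x^k\}$.*

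*Proof* Write $h=|x_2|$. Assume that initially $h\le1$, $32\gamma\omega^2h\le1$ and $h\le\gamma/16$. By (4), every accepted step has length at most $1/4$.

We define a *move* from a point with $|x_1|\le3/2$ and $h>0$. While $\alpha\ge4\omega h$, use the direction $(1,0)$, which fails on both sides. After this, there is $j\ge0$ with $\beta:=\omega^j\alpha\in[4h,4\omega h[$. Note that $\gamma\beta^2\le h/2$. Use a unit direction with

$$d_2=-\operatorname{sign}(x_2)\,\frac{2h-\gamma\beta^2}{\beta},$$

and with $d_1$ of either sign. Then $\phi(x+\beta d)=h-\gamma\beta^2$. The strictly convex function $t\mapsto\phi(x+td)+\gamma t^2$ thus has equal values at $0$ and $\beta$, so the linesearch returns exactly $\beta$.

Since $|d_2|\le\frac12$, the move changes $x_1$ by at least $3h$ in the chosen sense. The new height $h^+$ satisfies

$$h(1-16\gamma\omega^2h)\le h^+\le h-16\gamma h^2 .$$

Along an infinite sequence of consecutive moves, the heights have infinite sum. Otherwise the product of the factors $1-16\gamma\omega^2h$ would be positive, and the heights would stay away from zero, which is absurd. Hence finitely many moves take $x_1$ first to a value at least $1$, and then to a value in $[-5/4,-1]$. Call this a sweep.

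Repeat the sweeps. After the $i$th sweep, insert one unit direction within $1/i$ of the $i$th term of a fixed dense sequence. Choose it so that $x_2$ remains nonzero, which excludes only countably many directions. The bound $|x_1|\le3/2$ is preserved. The resulting directions are dense, the heights and the steps tend to zero, and $x_1$ crosses $[-1,1]$ infinitely often. □

This sequence has sufficient decrease, and all its accumulation points are stationary. It therefore satisfies all the requirements that [1, Theorem 4.1] places on the method.

We next show that the exponent $n$ in Theorem 4.1(iv) cannot be lowered by an amount independent of $\phi$. Let $n\ge2$, let $\ell\ge2$ be an integer, and consider

$$\phi(x_1,y)=x_1^{2\ell}+\|y\|,\qquad(x_1,y)\in\mathbb R\times\mathbb R^{n-1}.$$

This is a convex exact penalty function for minimizing $x_1^{2\ell}$ subject to $y=0$.

**Proposition 5.2** *For this function, fix $\tau>0$, the other parameters and the initial stepsizes. There is $c_0>0$ such that the following holds for all small $\rho$ and all choices in Step 1. Started at $((2\rho)^{1/(2\ell)},0)$, Algorithm PDFN needs, with probability at least $1/2$, more than*

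$$c_0\,\rho^{-n+(n+1)/(2\ell)}$$

*iterations to reach $\phi\le\rho$.*

*Proof* In this proof $C$ may also depend on $\Lambda^0$. Put $h^k=\|y^k\|$. We first show that

$$\mathbb E\sum_kh^k\le C.\tag{15}$$

By Lemma 3.3 and (14), $\mathbb E\sum_k(\alpha^k+\beta^k)\le C$. Suppose that $\alpha^k\le h^k$, and that $d^k$ is within $1/8$ of $(0,-y^k/(2h^k))$. For $t\le h^k$, the step $td^k$ lowers $\|y\|$ by at least $3t/8$. If $\rho$ is small, it raises $x_1^{2\ell}$ by at most $t/8$, and $t/4\ge\gamma t^2$. So $\beta^k>h^k/\omega$. These directions have probability at least $1/C$. Hence in all cases $h^k\le\alpha^k+C\,\mathbb E[\beta^k\mid\mathcal F^k]$, and (15) follows.

Consider one iteration, with $d=(d_1,d')$. Let $D$ be the decrease of $\phi$, and let $G$ be the decrease of $x_1^{2\ell}$. Put $\lambda=2\ell(2\rho)^{1-1/(2\ell)}$ and $\zeta=\lambda|d_1|$. By convexity, $G\le\beta\zeta$.

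Call the step *axial* if $D<4G$. The other steps contribute at most $\sum D/4\le\rho/2$ to $\sum G$. To reach $\phi\le\rho$, the axial steps must therefore contribute at least $\rho/2$.

For an axial step, the relation $\gamma\beta^2\le D=G+h-h^+<4G$ gives $\beta\le4\zeta/\gamma$ and $|h^+-h|\le3\beta\zeta$. So, if $\beta=t_j$, one of $\pm d'$ lies in the shell

$$\big\{e\in\mathbb R^{n-1}:\ \big|\,\|e+y/t_j\|-h/t_j\big|\le3\zeta\big\}.$$

This shell has volume at most $C\zeta(h/t_j+\zeta)^{n-2}$. It meets each unit cube in a set of volume at most $C\zeta$, so its Gaussian measure is also at most $C\zeta$. Given $d_1$, the probability $p_j$ of an axial step with $\beta=t_j$ therefore satisfies

$$p_j\le C\zeta^{n-1}\quad\text{if }n=2\text{ or }t_j\ge h/\zeta,\qquad p_j\le C\zeta\min\{1,h/t_j\}\le C\zeta\sqrt{h/t_j}\quad\text{otherwise}.$$

Summing the geometric series over $t_j\le4\zeta/\gamma$ and over $t_j<h/\zeta$, respectively, we get

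$$\sum_j\zeta\,t_j\,p_j\le C\big(\zeta^{n+1}+\zeta^{3/2}h\big).$$

Now average over $d_1$ and use (15). The expected contribution of the axial steps in the first $K$ iterations is at most $C(K\lambda^{n+1}+\lambda^{3/2})$. Since $\ell\ge2$, we have $\lambda^{3/2}=o(\rho)$. The bound is therefore at most $\rho/4$ if $K\le c_0\rho^{-n+(n+1)/(2\ell)}$, with $c_0$ and $\rho$ small. Markov's inequality completes the proof. □

## 6 Conclusions

For problems with Lipschitz subanalytic data, a derivative-free linesearch on the penalty function (2) almost surely has finite length once its directions are perturbed by Gaussian noise of any fixed size. Near the global minimum points, it converges to one of them and moves little in expectation. This justifies the local phase of the approach of [1], in perturbed form, without isolated solutions or second-order conditions. Dense directions alone do not give this property.

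The constants in our bounds are not explicit, and they depend on the noise level. Proposition 5.2 shows that convergence can be slow at flat solutions, however well the unperturbed directions are chosen. The proof uses the randomness of the length of $d^k$ and the polynomial boundedness of the structure. We do not know whether Theorem 3.1 holds for directions normalized to the unit sphere, or in every o-minimal structure.
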